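# Provable Security Against Model Extraction When Every Query Distribution Is Benign

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an observational model extraction defense (OMED) protect a model if it may not object to *any* query distribution? We show that it can, with no hardness assumption. An undefended linear classifier with $d$ parameters can be extracted to error $\varepsilon$ with $O(d\log(1/\varepsilon))$ queries, whereas learning from random examples costs $\Theta(d/\varepsilon)$. We construct an OMED that uses $O(d^2)$ arithmetic operations per query and never alters a label. With high probability it accepts any i.i.d. or exchangeable client, even one whose data lies arbitrarily close to the decision boundary. Yet it forces every adaptive, computationally unbounded attacker to make $\Omega(d/\varepsilon)$ queries when $\varepsilon\ge d^{-O(1)}$, which is optimal. For arbitrarily small $\varepsilon$ it forces $d\cdot\varepsilon^{-1+o(1)}$ queries.

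We also show that the $o(1)$ cannot be removed. A statistically covert attack passes every such defense, efficient or not, and improves on the error of random examples by a factor $\exp(\Omega(\sqrt{\ln(1/\varepsilon)/d}))$, up to a constant.

## 1 Introduction

A prediction service gives away a little of its model with every answer. An OMED, as formalized by Karchmer [10], tries to limit this loss without corrupting any answer: it watches the queries, and either forwards the true labels or cuts the client off. The notion abstracts practical monitors such as [9, 11]. A client is *benign* if its queries are i.i.d. from a distribution in a set $\mathcal P$, the benign property.

In [10], the defender chooses $\mathcal P$ narrowly, so that learning from benign queries is computationally hard. Covert Learning [2] is then used to argue that efficient defenses cannot enforce this choice for decision trees. Efficiently learnable classes are set aside, because a benign client can extract them.

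### 1.1 Towards Defenses That Do Not Choose the Benign Distribution

A provider rarely gets to choose its customers' data. One customer may submit typical cases, and another only borderline ones. A defense that enforces a particular distribution, or refuses queries near the decision boundary, will turn away honest customers. This suggests taking $\mathcal P$ to be the set of *all* distributions.

Such a defense cannot prevent extraction, but it may control the price, and under pay-per-query billing the price matters. The classical attacks on linear classifiers [14, 15] are active learning algorithms [3], and they depend on the accuracy exponentially better than learning from random examples does. The most one could hope for is to remove this whole advantage.

It is not clear that any of it can be removed. A sequence that closes in on the decision boundary is not suspicious in itself, because i.i.d. data concentrated near the boundary does the same. The attacker may also pad its queries with decoys of its choice.

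### 1.2 Our Contributions

We study the following question.

> If an OMED must accept i.i.d. queries from every distribution, how many queries can it force an adaptive attacker to make? Can it do so efficiently?

For linear classifiers, we answer it up to a constant factor whenever the number of queries is polynomial in the dimension, and we determine the exponent in all cases.

**Theorem 1.1** (Informal version of Theorem 3.4). *For every $k$ there is $c_k>0$ with the following property. If $4d\le N\le d^k$, there is an OMED for $d$-parameter linear classifiers, using $O(d^2)$ operations per query, such that:*

- *For every model, every exchangeable query sequence is answered in full, except with probability $6e^{-\sqrt d}$.*
- *For a random model, every client making $N$ queries has error greater than $c_kd/N$, except with probability $6e^{-\sqrt d}$.*

A benign client achieves error $O(d/N)$ [7], so this is optimal. The attacker may be unbounded and may know the defense. If it is rejected, it keeps its labels and learns the time of rejection.

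We also obtain the following.

- For arbitrary $N$, the same defense forces error $(d/N)^{1+o(1)}$ as $N/d\to\infty$, uniformly in $d$.
- The defense protects the last layer of any binary classifier that ends in a linear threshold, even if the attacker knows all the other layers (Remark 3.5).
- Every defense that accepts all distributions can be beaten by an unbounded factor once $\ln(N/d)\gg d$ (Theorem 5.1).

To our knowledge, this is the first unconditional security theorem for an efficient OMED against all adaptive clients. As in [10], the defense sees all of the attacker's queries as one stream, and the model returns only labels. We have not optimized the constants, which are large.

### 1.3 Overview of the Defense

Consider a threshold on an interval. Among $N$ uniformly random queries, about $2\ln N$ have labels not implied by earlier labels. A monitor could limit the number of such queries. But an attacker that spends this allowance on bisection gets error $N^{-2\ln 2}\approx N^{-1.39}$. A constant factor lost in the allowance becomes a loss in the exponent.

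Our defense uses a second fact: *an attacker cannot aim more finely than it knows the model.* Among its informative queries, only an $O(1/R)$ fraction can land $R$ times closer to the boundary than its current uncertainty.

For an exchangeable client, these close hits predict the future. Suppose that many queries between times $T$ and $RT$ are informative at a scale $R$ times finer than the present one. Then a $1/R$ share of such queries should already have arrived before time $T$. So the monitor allows progress beyond the rate of random examples only in proportion to the close hits it has seen. A benign client always earns enough allowance, and an attacker cannot. Constant factors are now lost once each time the stream grows by a factor $R$, and we can take $R\approx\sqrt d$.

In $d$ dimensions, we measure uncertainty with the Hessian of a logarithmic barrier for the set of consistent parameters, evaluated at the true parameter. The main difficulty is that all the resulting statistics depend on the secret, so conditioning on them changes the attacker's posterior. We handle this with a dimension-free anticoncentration inequality that survives smooth reweighting of the posterior (Lemma 4.1), and a proof that our statistics are smooth enough (Lemma 4.2).

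### 1.4 More Related Work

**Provable defenses and covert attacks.** Ghazi, Manurangsi and Steinke [6] give defenses that may return incorrect labels and rely on computational hardness. They also show that an unbounded attacker can always extract a model at the cost of learning from random examples. Our defense makes it pay that cost. Holmgren and Jawale [8] give unconditional covert learning when queries are split among servers that do not all collude. Khilar [12] studies monitors calibrated on past traffic and notes a square-root law for a fixed benign distribution. Section 5 uses the relative entropy calculation behind such laws [1], applied across scales.

**Exchangeability and sequential covers.** Online exchangeability tests go back to Vovk, Nouretdinov and Gammerman [18]. The closest quantitative results concern stochastic sequential covers. Wu et al. [19] construct covers of size $e^{O(d\log^2N)}$ for classes of VC dimension $d$, and Wu and Szpankowski [20] make the size polynomial in $N$. A monitor could reject when the labels leave such a cover. This leads to a bound of the form $\varepsilon^{-c}$, with $c$ governed by the size of the cover. Recovering Theorem 1.1 this way would need an efficiently evaluable cover of size $O(N/d)^d$, and we know of none. Our proof of completeness borrows the reverse martingale argument of [19].

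**Barrier geometry.** The determinant of the barrier Hessian is Vaidya's proxy for volume [17]. Our scores are online leverage scores [4] of queries divided by their margins. The Frobenius norm estimate in Lemma 4.1 is a form of the strong self-concordance of Laddha, Lee and Vempala [13]. The use of a secret random threshold comes from the sparse vector technique [5].

### 1.5 Organization

Section 2 fixes notation. Section 3 defines the model and the defense and proves completeness. Section 4 proves security, and Section 5 gives the attack.

## 2 Technical Preliminaries

### 2.1 Linear Classifiers

Let $Q=(-1,1)^d$, with uniform probability measure $\mu$. For $w\in Q$ and a query $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^d$, the *margin* is
$$\ell_x(w)=\sqrt d\,x_0+\langle w,\bar x\rangle .$$
The model $f_w$ returns $1$ if $\ell_x(w)\ge0$ and $-1$ otherwise. Fixing the first weight removes the scale ambiguity. The error of a measurable hypothesis $h$ is
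$$\mathrm{err}(h,w)=\Pr_{x\sim\mathcal N(0,I_{d+1})}[h(x)\ne f_w(x)].$$

**Lemma 2.1.** *For $w,w'\in Q$,*
$$\frac{\|w-w'\|}{2\pi\sqrt d}\le \mathrm{err}(f_{w'},w)\le\frac{\|w-w'\|}{\pi\sqrt d}.$$
*For every $h$, we have $\mu\{w:\mathrm{err}(h,w)\le\varepsilon\}\le(26\varepsilon)^d$.*

*Proof.* The error is $\alpha/\pi$, where $\alpha$ is the angle between $(\sqrt d,w)$ and $(\sqrt d,w')$. These vectors have length at most $\sqrt{2d}$, and the line through them is at distance at least $\sqrt d$ from the origin. Hence $\alpha\le\|w-w'\|/\sqrt d$ and $2d\sin\alpha\ge\sqrt d\,\|w-w'\|$.

The set in the last claim therefore lies in a ball of radius $4\pi\varepsilon\sqrt d$. Its volume is at most $(4\pi\sqrt{2\pi e}\,\varepsilon)^d\le(52\varepsilon)^d$. □

The query $x(j,\theta)=(-\theta/\sqrt d,e_j)$ asks whether $w_j\ge\theta$. Without a defense, bisection thus achieves error $\varepsilon$ with $d\lceil\log_2(1/\varepsilon)\rceil$ queries.

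### 2.2 Standard Tools

If $B\succ0$ and $q=a^\top B^{-1}a$, then
$$\det(B+aa^\top)=(1+q)\det B,\qquad (B+aa^\top)^{-1}=B^{-1}-\frac{B^{-1}aa^\top B^{-1}}{1+q}.\tag{1}$$

Ville's inequality says that a nonnegative supermartingale starting at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

Vaaler [16] proved that every central section of a unit cube has volume at least $1$. We use the following equivalent form.

**Fact 2.2** ([16]). *If finitely many vectors $a_i$ span $\mathbb R^d$, then $\{v:|\langle a_i,v\rangle|\le\frac12\text{ for all }i\}$ has volume at least $\det(\sum_ia_ia_i^\top)^{-1/2}$.*

## 3 The Distribution-Free Observational Defense

### 3.1 Definitions

The OMED of [10] receives a single batch. Since we are concerned with adaptivity, our OMED receives queries one at a time.

**Definition 3.1** (Online OMED). *An online OMED is a randomized algorithm that knows $w$. On each query $x_t$, it either accepts, and the client receives $f_w(x_t)$, or rejects, and the interaction ends. The client chooses each query from its own coins and the labels so far. It outputs a hypothesis $h$ at the end, whether or not it was rejected.*

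A random finite sequence is *exchangeable* if its law is invariant under permutations. Examples are i.i.d. sequences and any fixed data set sent in random order.

**Definition 3.2** (Distribution-free completeness). *An online OMED is $\delta$-complete if, for every $w\in Q$ and every exchangeable query sequence of any length, it accepts all the queries with probability at least $1-\delta$. The law of the sequence may depend on $w$.*

**Definition 3.3** (Security). *An online OMED is $(N,\varepsilon,\delta)$-secure if every client making at most $N$ queries has $\Pr[\mathrm{err}(h,w)\le\varepsilon]\le\delta$. The probability is over $w\sim\mu$ and all coins.*

**Theorem 3.4** (Main theorem). *There is an absolute constant $C$ for which the following holds. Let $d\ge1$, $N\ge4d$ and $\delta\in(0,1)$, and put*
$$m=\frac N{2d},\qquad\lambda=\ln\frac6\delta,\qquad L=\left\lceil\max\left\{\frac{\lambda^2}{d},\ \frac{4\ln m}{\ln(4d\ln m)}\right\}\right\rceil .$$
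*There is a $\delta$-complete, $(N,\,C^{-L}d/N,\,\delta)$-secure online OMED that stores $O(d^2)$ real numbers and uses $O(d^2)$ arithmetic operations per query.*

For $N\le d^k$ and $\lambda=\sqrt d$, we have $L\le4k+1$, which gives Theorem 1.1. For fixed $\delta$, we have $C^L=m^{o(1)}$ as $m\to\infty$, uniformly in $d$.

**Remark 3.5.** By Lemma 2.1, the theorem also prevents estimating $w$ to within $C^{-L}d/N$ in root mean square. This conclusion holds for models $f_w\circ\Psi$ with any fixed feature map $\Psi$, by running the defense on the features. Exchangeability is preserved, and the attacker is only restricted to queries in the range of $\Psi$.

### 3.2 The Monitor

Let $R=\lceil m^{1/L}\rceil$. Writing $b=4d\ln m$, we have $4dL\ge4b/\ln b\ge\sqrt b$, so $L\ln(4dL)\ge2\ln m$. Consequently
$$2\le R\le3\sqrt{dL},\qquad\lambda\le\sqrt{dL},\qquad m\le R^L\le2^Lm.\tag{2}$$

Put $T_j=2dR^j$ and $n=T_L\ge N$. For $0\le j<L$, let $I_j$ be the set of integers in $(T_j/2,T_j]$, and let $\mathcal I$ be the union of these disjoint sets.

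The monitor draws a secret $U$ uniformly from $[0,1]$ and sets
$$B_0=\sum_{j=1}^d\big((1-w_j)^{-2}+(1+w_j)^{-2}\big)e_je_j^\top .$$
It accepts all queries after time $n$. On query $t\le n$, it does the following.

1. Set $a_t=\bar x_t/\ell_{x_t}(w)$, or $a_t=0$ if the margin is zero. Compute
$$q_t=a_t^\top B_{t-1}^{-1}a_t,\qquad z_t=\frac{q_t}{1+q_t},\qquad y_t=\frac{q_t}{R^2+q_t}.$$
2. Update the three counters
$$Z_t=\sum_{s\le t}z_s,\qquad X_t=\sum_{s\le t,\ s\in\mathcal I}z_s,\qquad Y_t=\sum_{s\le t,\ s\in\mathcal I}y_s .$$
3. Reject if $G_t:=\max\{X_t-3dL,\ \ Z_t-4RY_t-26dL\}$ exceeds $U$.
4. Set $B_t=B_{t-1}+a_ta_t^\top$. If $t\in\{T_0,\dots,T_{L-1}\}$, multiply $B_t$ by $R^2$.

Here $z_t$ measures how informative the query is, and $y_t$ measures whether it is a close hit. The factor $R^2$ grants the progress that random examples would make in the next period. Maintaining $B_t^{-1}$ by (1) gives the claimed time and space.

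### 3.3 Completeness

**Lemma 3.6.** *The monitor is $3e^{-\lambda}$-complete.*

*Proof.* Fix $w$ and an exchangeable sequence, whose length $n'$ we may assume is at most $n$. The vectors $a_t$ are exchangeable. Define all quantities as though the monitor never stopped. We show that $G_t\le0$ for all $t$, except with probability $3e^{-\lambda}$.

*The first term.* Let $A_t=B_0+\sum_{s\le t}a_sa_s^\top$ and $\zeta_t=a_t^\top A_t^{-1}a_t$. Since $A_{t-1}\preceq B_{t-1}$, equation (1) gives $z_t\le\zeta_t\le1$.

Condition on the multiset $\{a_1,\dots,a_t\}$ and on $a_{t+1},\dots,a_{n'}$. This fixes $A_t$ and every later $\zeta_s$, and leaves $a_t$ uniform in the multiset. So $\zeta_t$ has conditional mean at most $d/t$, and $e^{\zeta_t}$ has conditional mean at most $e^{2d/t}$. Iterating this bound, and using $\sum_{t\in I_j}1/t\le1$, gives $\mathbb E\,e^{X_{n'}}\le e^{2dL}$. Hence $X_{n'}\le2dL+\lambda\le3dL$, except with probability $e^{-\lambda}$.

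*The second term.* Let $n_j=\min(n',T_{j+1})$. For $s\in I_j$ with $s\le n'$, let $\mathcal F_s$ be generated by $a_1,\dots,a_{s-1}$ and the multiset $\{a_s,\dots,a_{n_j}\}$. Given $\mathcal F_s$, the vector $a_s$ is uniform in that multiset. Since $B_{i-1}\succeq R^2B_{s-1}$ for $i>T_j$,
$$\bar y_s:=\mathbb E[y_s\mid\mathcal F_s]\ \ge\ \frac1{T_{j+1}}\sum_{T_j<i\le n_j}z_i .$$
Sum over $s\in I_j$, using $|I_j|=T_{j+1}/(2R)$, and then over all $j$ with $T_j<t$. The first $T_0$ queries contribute at most $2d$ to $Z_t$, so
$$Z_t\le2d+2R\sum_{s\le t,\ s\in\mathcal I}\bar y_s .\tag{3}$$

Restrict attention to the sets $I_j$ with $j$ even. Along these times the $\mathcal F_s$ increase, because $I_{j+2}$ begins after $T_{j+1}$, and they determine all earlier $y_s$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\bar y_s/2-y_s)$ is a supermartingale. The same holds for odd $j$.

By Ville's inequality, except with probability $2e^{-\lambda}$, the sum in (3) is at most $2Y_t+4\lambda$ for all $t$. By (2), we then have $Z_t\le4RY_t+2d+8R\lambda\le4RY_t+26dL$. □

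## 4 Security Against All Clients

By averaging over its coins, we may assume that the client is deterministic. We pad it with zero queries, which never cause rejection, so that it makes exactly $n$ queries.

Consider the run in which all its queries are answered. Every quantity of Section 3.2 except $U$ is then a function of $w$. The real run agrees with this one until rejection.

After $t$ queries, the labels partition $Q$, up to a null set, into finitely many open polytopes, the *cells of depth $t$*. On such a cell $K$, the queries $x_1,\dots,x_{t+1}$ are fixed. The cell is defined by the signs of affine functions $\ell_i$: the $2d$ functions $1\pm w_j$, and the nonconstant margins among the first $t$ queries. (Constant margins give $a_s=0$ and play no role.) On $K$,
$$B_t(w)=\sum_ic_i\,a_i(w)a_i(w)^\top,\qquad a_i(w)=\frac{\nabla\ell_i}{\ell_i(w)},$$
where the weights $c_i\ge1$ do not depend on $w$.

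Write $\|v\|_w^2=v^\top B_t(w)v$. Note that $\ell_i(w+v)=(1+\langle a_i(w),v\rangle)\ell_i(w)$. Hence, if $\|v\|_w\le\sigma<1$, then $w+v\in K$ and
$$(1+\sigma)^{-2}B_t(w)\preceq B_t(w+v)\preceq(1-\sigma)^{-2}B_t(w).\tag{4}$$

### 4.1 An Attacker Cannot Aim

**Lemma 4.1** (Anticoncentration). *Let $K$ be a cell of depth $t$, and write $B=B_t$. Let $W$ be a $C^2$ function on $K$ with $D^2W(w)[v,v]\ge-52\|v\|_w^2$, and let $\nu$ have density $e^W$ on $K$. Let $\ell$ be affine with gradient $g\ne0$, and put $q(w)=g^\top B(w)^{-1}g/\ell(w)^2$. Then for all $u\ge1$,*
$$\nu(q\ge u^2)\le\frac{120}u\,\nu(q\ge1).$$

*Proof.* We may assume $u\ge60$. Define
$$r(w)=\sqrt{g^\top B(w)^{-1}g},\qquad V(w)=\frac{B(w)^{-1}g}{r(w)},\qquad S=\{w\in K:|\ell(w)|\le r(w)/u\}.$$
Then $\|V(w)\|_w=1$ and $\langle g,V\rangle=r$, and we must bound $\nu(S)$. We will fit many disjoint images of $S$ inside $\{q\ge1\}$, using the maps $\Phi_s(w)=w+sV(w)$ with $|s|\le\sigma:=1/20$.

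*Step 1: the derivative of $V$.* Fix $w$, and change coordinates linearly so that $B(w)=I$. Since $DB[\xi]=-2\sum_ic_i\langle a_i,\xi\rangle a_ia_i^\top$, differentiation gives
$$DV=(2I-VV^\top)M,\qquad M=\sum_ic_i\langle a_i,V\rangle a_ia_i^\top .$$
Let $A$ have rows $\sqrt{c_i}\,a_i^\top$. Then $A^\top A=I$ and $M=A^\top\mathrm{diag}(\langle a_i,V\rangle)A$. Thus $\|M\|_F^2\le\sum_i\langle a_i,V\rangle^2\le1$. So $DV(w)$ has Frobenius norm at most $2$ with respect to $\|\cdot\|_w$.

*Step 2: the images are disjoint.* Suppose $\Phi_s(w)=\Phi_{s'}(w')$ with $w,w'\in S$, and let $\xi=w'-w$. Comparing norms through the common image by (4) gives $\|\xi\|_w\le3\sigma$. Step 1 and (4), applied along the segment from $w$ to $w'$, give
$$\|V(w')-V(w)\|_w\le2\,\frac{1+3\sigma}{1-3\sigma}\,\|\xi\|_w\le3\|\xi\|_w .$$
Now $\xi=(s-s')V(w)+s'(V(w)-V(w'))$. It follows that
$$\|\xi\|_w\le1.2\,|s-s'|\qquad\text{and}\qquad|\langle g,\xi\rangle|\ge0.8\,r(w)\,|s-s'| .$$
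The first inequality shows that each $\Phi_s$ is injective on $S$. Also,
$$|\langle g,\xi\rangle|=|\ell(w')-\ell(w)|\le\frac{r(w)+r(w')}u\le\frac{2.15\,r(w)}u,$$
so $|s-s'|<3/u$.

Let $k=\lfloor u/60\rfloor\ge u/120$. The sets $\Phi_s(S)$ with $s\in\frac3u\{\pm1,\dots,\pm k\}$ are therefore disjoint. They lie in $\{q\ge1\}$, because for $w\in S$,
$$|\ell(\Phi_sw)|\le(1/u+\sigma)r(w)\le(1-\sigma)r(w)\le r(\Phi_sw).$$

*Step 3: opposite images have enough mass.* Let $J_s=|\det(I+sDV)|$, and let $\kappa_i$ be the complex eigenvalues of $DV$. Schur's inequality and Step 1 give $\sum_i|\kappa_i|^2\le4$. Hence
$$J_sJ_{-s}=\prod_i|1-s^2\kappa_i^2|\ge1-4\sigma^2=0.99 .$$
The hypothesis on $W$ and (4) give
$$W(\Phi_sw)+W(\Phi_{-s}w)-2W(w)\ge-\frac{52\sigma^2}{(1-\sigma)^2}>-0.15 .$$
By the AM–GM inequality, $e^{W\circ\Phi_s}J_s+e^{W\circ\Phi_{-s}}J_{-s}\ge e^W$. Changing variables gives $\nu(\Phi_sS)+\nu(\Phi_{-s}S)\ge\nu(S)$. Summing over the $k$ pairs proves the lemma. □

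The next lemma shows that sums of our scores can serve as $W$, however many terms they have. Call a $C^2$ function $\varphi$ on $[0,\infty)$ *admissible* if $|\varphi'(q)|\le1/(1+q)$ and $|\varphi''(q)|\le2/(1+q)^2$.

**Lemma 4.2** (Smoothness). *If $\varphi_1,\dots,\varphi_t$ are admissible, then $W=\sum_{s\le t}\varphi_s(q_s)$ satisfies $|D^2W(w)[v,v]|\le52\|v\|_w^2$ on every cell of depth $t$.*

*Proof.* Let $\beta_i=\langle a_i(w),v\rangle$, so that $a_i(w+\theta v)=a_i(w)/(1+\theta\beta_i)$. Dots denote derivatives in $\theta$ at $0$.

Fix $s$, and write $q=q_s$ and $B=B_{s-1}=\sum_iM_i$, where the $M_i$ are the weighted rank-one terms. Put
$$p=B^{-1}a_s,\qquad\omega_{s,i}=p^\top M_ip,\qquad\Gamma_s=\sum_i\beta_i^2\omega_{s,i}.$$
Then $\sum_i\omega_{s,i}=q$, $\dot B=-2\sum_i\beta_iM_i$ and $\ddot B=6\sum_i\beta_i^2M_i$.

Let $F(\theta)=a_s(w)^\top B(w+\theta v)^{-1}a_s(w)$. Then
$$\dot F=2\sum_i\beta_i\omega_{s,i},\qquad\ddot F=-6\Gamma_s+2p^\top\dot BB^{-1}\dot Bp .$$
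Cauchy–Schwarz gives $|\dot F|\le2\sqrt{q\Gamma_s}$. It also gives $|\xi^\top\dot Bp|\le2\sqrt{\Gamma_s\,\xi^\top B\xi}$ for all $\xi$. Thus $0\le p^\top\dot BB^{-1}\dot Bp\le4\Gamma_s$, and $|\ddot F|\le6\Gamma_s$.

We have $q_s(w+\theta v)=(1+\theta\beta_s)^{-2}F(\theta)$. With $H=\beta_s^2q+\Gamma_s$, this yields $\dot q^2\le8qH$ and $|\ddot q|\le10H$. Therefore
$$\left|\frac{d^2}{d\theta^2}\varphi_s(q_s)\right|\le\frac{26H}{1+q}\le26\left(\beta_s^2+\frac{\Gamma_s}{1+q_s}\right).$$

For fixed $i$, the number $\mathrm{tr}(M_iB^{-1})$ stays in $[0,1]$. By (1), it drops by $\omega_{s,i}/(1+q_s)$ when query $s$ is added. It is unchanged when the matrix is multiplied by $R^2$. Hence $\sum_s\omega_{s,i}/(1+q_s)\le1$, and so $\sum_s\Gamma_s/(1+q_s)\le\sum_i\beta_i^2$.

Summing over $s$ gives $|D^2W[v,v]|\le52\sum_i\beta_i^2\le52\|v\|_w^2$. □

### 4.2 The Attacker's Counters

**Lemma 4.3.** *Outside a set of $w$ of measure at most $5e^{-\lambda}$, the following hold for all $t\le n$:*
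$$\sum_{s\le t}\ln(1+q_s)\le100(Z_t+\lambda),\qquad Y_t\le\frac{3000}RX_t+\lambda,\qquad\ln\det B_0\le4(d+\lambda).$$

*Proof.* We have $\det B_0\le\prod_j2(1-|w_j|)^{-2}$, so $\mathbb E(\det B_0)^{1/4}\le2^{5d/4}\le e^d$. Thus the third inequality fails with probability at most $e^{-\lambda}$.

For the others we use $\varphi(q)=\psi(q)-\theta q/(1+q)$, with two choices:

- (a) $\psi(q)=\frac1{100}\ln(1+q)$ and $\theta=1$, used at all times.
- (b) $\psi(q)=q/(R^2+q)$ and $\theta=3000/R$, used only at times in $\mathcal I$.

In (b) we may assume $\theta<1$, since otherwise the claim follows from $y_s\le z_s$. In both cases $\varphi$ is admissible, $\varphi(0)=0$, and $\varphi\le0$ on $[0,1]$. Let $W_t$ be the sum of $\varphi(q_s)$ over the times $s\le t$ that are used.

Consider a used time $t$ and a cell $K$ of depth $t-1$ on which $\bar x_t\neq0$. Let $\nu$ have density $e^{W_{t-1}}$ on $K$; it is finite by induction from (5) below. By Lemmas 4.1 and 4.2, under $\nu$ conditioned on $q_t\ge1$, the variable $\rho=\sqrt{q_t}$ satisfies $\Pr[\rho\ge u]\le120/u$.

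Under this conditional law, $\mathbb E[e^\psi-1]\le\theta/6$. Indeed, in case (a),
$$\mathbb E\,e^\psi\le\mathbb E(2\rho^2)^{1/100}\le\frac{(2\cdot120^2)^{1/100}}{0.98}<\frac76 .$$
In case (b),
$$\mathbb E[e^\psi-1]\le2\,\mathbb E\min(\rho^2/R^2,1)\le2\int_0^R\frac{2u}{R^2}\cdot\frac{120}u\,du=\frac{480}R\le\frac\theta6 .$$

Now consider $(e^\varphi-1)+(e^\varphi-1)_+$. It is nonpositive when $q_t<1$. When $q_t\ge1$, we have $\varphi\le\psi-\theta/2$ and $1-e^{-\theta/2}\ge\theta/3$, so it is at most $2(e^\psi-1)-\theta/3$. Its integral against $\nu$ is therefore nonpositive, including when $\nu(q_t\ge1)=0$.

Summing over cells gives, for every $t$,
$$\mathbb E\,e^{W_t}+\mathbb E\,(e^{W_t}-e^{W_{t-1}})_+\le\mathbb E\,e^{W_{t-1}}.\tag{5}$$
Since $W_0=0$, the positive increments of $e^{W_t}$ have total expectation at most $1$. Thus $\mathbb E\max_te^{W_t}\le2$. In each of the two cases, Markov's inequality gives $\Pr[\max_tW_t>\lambda]\le2e^{-\lambda}$. □

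### 4.3 Proof of Theorem 3.4

Completeness is Lemma 3.6. For security, call $w$ *typical* if it satisfies Lemma 4.3.

Suppose $w$ is typical and the first $t-1$ queries are accepted. Then $G_t\le G_{t-1}+z_t\le2$. Using (2), we obtain in turn
$$X_t\le5dL,\qquad RY_t\le15003\,dL,\qquad Z_t\le C_1dL,$$
for an absolute constant $C_1$. By (1), for another absolute constant $C_2$,
$$\ln\det B_t\le\ln\det B_0+2dL\ln R+\sum_{s\le t}\ln(1+q_s)\le2dL(\ln R+C_2).$$
Let $\Omega_t$ be the set of $w$ that satisfy these bounds on $Z_t$ and $\det B_t$.

For $w\in\Omega_t$, let $P_t(w)$ be the set of points $w+v$ such that $|\langle a_i(w),v\rangle|\le\frac12$ for all the constraints $i$ of its depth-$t$ cell. This set lies in the cell. By Fact 2.2 and $c_i\ge1$,
$$\mu(P_t(w))\ge v_0:=\big(2R^Le^{C_2L}\big)^{-d}.$$
On $P_t(w)$, each $a_ia_i^\top$ changes by a factor in $[4/9,4]$. So each $q_s$ and $z_s$ with $s\le t$ changes by a factor in $[1/9,9]$.

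**Clients that are never rejected.** A typical $w$ then lies in $\Omega_n$. At most $1/v_0$ cells of depth $n$ meet $\Omega_n$, and the client outputs one hypothesis per cell. By Lemma 2.1, this case contributes at most $(26\varepsilon)^d/v_0$ to the probability of extraction.

**Clients that are rejected.** The time of rejection depends on $w$ and can leak information. A union bound over times would lose a factor $n$, which is too much for small $d$. We use the random threshold instead.

Rejection at time $t$ requires $G_{t-1}\le U<G_t$. Given $w$, it has probability at most $z_t(w)$. In this event a typical $w$ lies in $\Omega_t$, and the output is determined by $t$ and the depth-$t$ cell $K$. The pair $(t,K)$ therefore contributes at most
$$(26\varepsilon)^d\sup_{w\in K\cap\Omega_t}z_t(w)\ \le\ (26\varepsilon)^d\,\frac9{v_0}\int_Kz_t\,\mathbf 1[Z_t\le9C_1dL]\,d\mu,$$
where the inequality follows by integrating over $P_t(w)$. For every $w$, we have $\sum_tz_t\mathbf 1[Z_t\le9C_1dL]\le9C_1dL$. All pairs together thus contribute at most $81C_1dL\,(26\varepsilon)^d/v_0$.

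Adding the two cases and the atypical $w$,
$$\Pr[\mathrm{err}(h,w)\le\varepsilon]\le5e^{-\lambda}+(1+81C_1dL)\big(52\,\varepsilon R^Le^{C_2L}\big)^d .$$
For $\varepsilon=C^{-L}d/N$, equation (2) gives $\varepsilon R^L\le(2/C)^L$. If $C$ is a large enough absolute constant, the last term is at most $e^{-dL}\le e^{-\lambda}$. The total is at most $6e^{-\lambda}=\delta$. □

## 5 A Statistically Covert Attack

We now show that the factor $C^{-L}$ cannot be replaced by a constant for all $N$. The attacker imitates a benign client whose data is slightly concentrated near the true boundary. It does not know where the boundary is, so it uses its current estimate.

**Theorem 5.1.** *There are absolute constants $c,C'>0$ with the following property. For all $N\ge4d$ and $\gamma\in(0,1)$, there is an efficient client making $N$ queries such that, for every $w\in Q$ and every $\delta$-complete online OMED, with probability at least $1-\delta-2\gamma$ the client is never rejected and*
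$$\mathrm{err}(h,w)\le\frac{C'}{\sqrt\gamma}\cdot\frac dN\cdot\exp\left(-c\gamma\sqrt{\frac{\ln(N/d)}d}\right).$$
*Completeness is needed only for i.i.d. sequences.*

*Proof.* Let $\eta=c\gamma/\sqrt{d\ln(N/d)}\le1/2$. View $[-1,1)$ as a circle, with $|u|$ the circular distance to $0$. Let $p_b$ be the probability density $\frac{1-\eta}2|u-b|^{-\eta}$.

The client maintains the midpoint $\hat w_j$ of the interval of values of $w_j$ consistent with its labels. In each step it picks $j$ uniformly, draws $\theta\sim p_{\hat w_j}$, and queries $x(j,\theta)$. It outputs $f_{\hat w}$.

Let $P'$ be the law of its queries when all are answered. Let $P$ be the law obtained by using $p_{w_j}$ in place of $p_{\hat w_j}$. The queries under $P$ are i.i.d., so $P$ is benign.

*The cost of a wrong center.* Let $b,b'$ be at circular distance $r$. Bound relative entropy by its symmetrization, and use $|p-p'|\le(p+p')|\ln(p/p')|$. This gives
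$$\mathrm{KL}(p_b\|p_{b'})\le2\eta^2\int p_0(u)\ln^2\frac{|u|}{|u-r|}\,du .$$
Where $|u|>2r$, the logarithm is at most $2r/|u|$ in absolute value, so this region contributes $O(r^{1-\eta})$ to the integral.

Where $|u|\le2r$, both distances are at most $3r$. Over this region the sixth power of the logarithm integrates to $O(r)$, and $p_0^{3/2}$ integrates to $O(r^{1-3\eta/2})$. Hölder's inequality again gives $O(r^{1-\eta})$. Thus
$$\mathrm{KL}(p_b\|p_{b'})=O(\eta^2r^{1-\eta}).\tag{6}$$

*Accuracy under $P$.* If $|\hat w_j-w_j|>r$, then $r<1$, and one of the two arcs of length $r$ next to $w_j$ contains no threshold for coordinate $j$. After $t$ queries,
$$\Pr_P\big[|\hat w_j-w_j|>r\big]\le2\left(1-\frac{r^{1-\eta}}{2d}\right)^t\qquad(0\le r\le1).\tag{7}$$

Put $r_0=(2d/N)^{1/(1-\eta)}\le4(d/N)^{1+\eta}$. At $t=N$, the error in coordinate $j$ exceeds $ur_0$ with probability at most $2e^{-\sqrt u}$ for $u\ge1$. So $\mathbb E_P\|\hat w-w\|^2=O(dr_0^2)$. By Markov's inequality and Lemma 2.1, the claimed error bound holds under $P$ with probability at least $1-\gamma$.

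*Covertness.* Integrating (7) gives $\mathbb E_P|\hat w_j-w_j|^{1-\eta}\le\min(1,4d/(t+1))$ after $t$ queries. By (6) and the chain rule,
$$\mathrm{KL}(P\|P')\le O(\eta^2)\sum_{t=1}^N\min(1,4d/t)=O\big(\eta^2d\ln(N/d)\big)=O(c^2\gamma^2).$$
For small $c$, Pinsker's inequality puts $P$ and $P'$ within total variation distance $\gamma$.

Under $P$, the OMED accepts every query and the estimate is accurate with probability at least $1-\delta-\gamma$. This event depends only on the query sequence and the OMED's coins. Under $P'$ it therefore has probability at least $1-\delta-2\gamma$. □

## 6 Conclusion

An observational defense need not decide which query distributions are legitimate. For linear classifiers, one efficient monitor can accept them all and still remove the advantage of adaptive extraction, up to a constant factor for polynomially many queries. Its security needs no hardness assumption.

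Two questions remain. First, our bounds do not match in the lower-order term. For fixed confidence, and up to constant factors, the attacker's gain over error $d/N$ lies between
$$\exp\left(\Omega\left(\sqrt{\frac{\ln m}d}\right)\right)\quad\text{and}\quad\exp\left(O\left(\frac{\ln m}{\ln(4d\ln m)}\right)\right),\qquad m=\frac N{2d}.$$
In particular, we do not know whether the gain can be kept constant for all $N\le2^d$. Second, our proof uses that margins are affine in the secret parameters. Protecting all layers of a neural network at the optimal rate would need a version of Lemma 4.1 for curved boundaries.
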